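\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{braket}
\usepackage{enumerate}

\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{How many Greeks fit in the horse? Covert channels, bounded
entanglement and interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much can a given amount of entanglement amplify a classical covert
channel? We answer this question, up to absolute constants, for the Shannon
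capacity of finite interactive systems with unrestricted alphabets. We show:
there is an explicit system of classical capacity $O(4^{-q})$ through which
$q$ EPR pairs send a bit without error; this is optimal, since entanglement
of Schmidt rank $d$ never multiplies capacity by more than $O(d^2)$; and if
the system reads the adversary's message in at most $r$ fixed rounds, then
the largest possible factor is $\Theta(d^2/\log^{(r)}d)$, where $\log^{(r)}$
is the $r$-fold iterated logarithm, truncated below at $1$. The full
quadratic gain therefore takes $\log^*d\pm O(1)$ rounds. The first
construction also gives a multi-round non-local game with a perfect strategy
in dimension $d$ and classical bias $O(1/d)$, which is the least possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

An auditor examines a shared system, and proves that a process Alice can leak
at most $2^{-100}$ bits through it to an adversary Bob. It then emerges that
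Alice's hardware was supplied by Bob, and may contain a few qubits entangled
with his. How many would it take to make the audit worthless?

The study of such threats was begun by Mestel~\cite{mestel}. He showed that
entanglement can raise the capacity of a classical interactive system, but
not from zero. These two facts leave the auditor in an awkward position,
because an audit seldom establishes that a capacity is exactly zero. What she
needs is the largest \emph{factor} by which a given amount of entanglement
can increase it.

We determine this factor when leakage is measured by Shannon mutual
information. It depends on how active the adversary is. Say that a system has
\emph{depth} at most $r$ if it ignores Bob's messages outside some fixed set
of at most $r$ rounds. With logarithms to base $2$, put
\[\ell_0(d)=d,\qquad \ell_{j+1}(d)=\max\{1,\log\ell_j(d)\},\]
and let $\log^*d$ be the least $j$ with $\ell_j(d)=1$. Write $\LL(\C)$ for
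the classical capacity of a system $\C$, and $\LL^*_d(\C)$ for its capacity
given a state of Schmidt rank at most $d$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for all $d\geq2$ and $r\geq0$,
\[c\,\frac{d^2}{\ell_r(d)}\leq\sup_\C\frac{\LL^*_d(\C)}{\LL(\C)}
\leq C\,\frac{d^2}{\ell_r(d)}.\]
The supremum is over systems of depth at most $r$ with $\LL(\C)>0$, having
any finite alphabets and any finite number of rounds.
\end{theorem}

So a passive adversary can gain a factor of order $d$. A single message
raises this to $d^2/\log d$, a second to $d^2/\log\log d$, and so on up to
$d^2$.

A large ratio between two tiny numbers might not trouble the auditor.
However, we also show that the factor $d^2$ is attained by a system which,
given entanglement, transmits a bit \emph{perfectly}. The attack uses only
Pauli measurements on EPR pairs. In the worst case, then, a classical
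guarantee of $2^{-\lambda}$ bits is turned into a leak of a whole bit by
$\lambda/2+O(1)$ EPR pairs, and this is tight up to the additive constant.

\subsection*{Overview}

Section~\ref{sec:prelim} gives the definitions and some standard
inequalities. In Section~\ref{sec:pauli} we construct the system which leaks
a perfect bit (Theorem~\ref{thm:pauli}) and the associated game
(Corollary~\ref{cor:game}). In Section~\ref{sec:upper} we prove the upper
bound of Theorem~\ref{thm:main}, by converting an entangled attack into a
family of classical ones (Theorem~\ref{thm:upper}). In
Section~\ref{sec:lower} we match it at every depth
(Theorem~\ref{thm:lower}), and deduce the number of rounds needed for a
quadratic gain (Corollary~\ref{cor:rounds}). Section~\ref{sec:conclusion}
discusses what remains open.

\subsection*{Related work}

The model is that of~\cite{mestel}, as is the idea of a system which rewards
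success in a non-local game by passing on a bit. Applying that idea to known
games with large gaps already gives unbounded ratios; our concern is their
exact order. For Shannon capacity, Theorem~\ref{thm:upper} is a quantitative
form of the result of~\cite{mestel} that there are no purely quantum
channels.

Yao and Jafar have recently found entanglement gains approaching a factor of
$12/\pi^2$ for classical point-to-point channels with causal state
information~\cite{yj1}, and unbounded gains for multiple access channels
whose senders are entangled~\cite{yj2}. For \emph{quantum} channels of input
dimension $d$, the gain from unlimited entanglement can be of order
$d$~\cite{bsst}, and Wolff \emph{et al.}\ bound it by
$O(d^2/\log d)$~\cite{wolff}. Like them, we compare relative entropy with a
quadratic expression which can be probed using pure inputs. In none of these
works can the receiver act on the channel.

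For one-round games, the Bell violation available in local dimension $d$ is
$O(d)$~\cite{jppvw}. The best published lower bound we know is
$\Omega(d/\log^2d)$, due to Buhrman, Regev, Scarpa and de
Wolf~\cite{brsw}. They also give a game with a perfect quantum strategy and
classical bias $O(\log d/\sqrt d)$. Palazuelos~\cite{palazuelos} showed that
some logarithmic loss is unavoidable for von Neumann measurements on a
maximally entangled state. Corollary~\ref{cor:game} shows that with several
rounds one can have a perfect strategy and no logarithmic loss at once.
Sequential Bell tests go back to Popescu~\cite{popescu}; see
also~\cite{gallego}.

Several of our tools have precedents. Checking the consistency of commuting
Pauli measurements is the idea behind the magic square~\cite{mermin}. The
system in Section~\ref{sec:lower} resembles Regev's independent bases
game~\cite{regev}. Letting a classical party favour outcomes according to
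their overlap with a shared random vector goes back at least to
Werner~\cite{werner}. Potentials tracked one dimension at a time are used in
the analysis of linear hashing~\cite{jkz}, and trade-offs between rounds and
iterated logarithms are familiar in communication complexity~\cite{st}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ denote positive absolute constants, which may change
from line to line. We write $|v|$ for the length of a vector and $\|X\|_2$
for the Hilbert--Schmidt norm of a matrix.

\subsection{Classical information flow}

\begin{definition}[\cite{mestel}]
An \emph{$n$-round interactive channel} $\C$ operates as follows. In round
$i$ it receives messages $a_i$ from Alice and $b_i$ from Bob. It then returns
$x_i$ to Alice and $y_i$ to Bob, drawing $(x_i,y_i)$ from a distribution
$f_i$ which depends on all the messages so far. All alphabets are finite.
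\end{definition}

We use `system' and `channel' interchangeably. Our examples use hidden coins;
conditioning on the messages so far puts them in the above form.

Alice's \emph{view} is $s=((a_i,x_i))_i$ and Bob's is $t=((b_i,y_i))_i$. Let
$f(s,t)$ be the product of the system's probabilities along these views. A
classical strategy chooses each message at random as a function of the
party's view so far. Its \emph{weight} on a view is the product of the
probabilities of its choices. If the two strategies have weights $\alpha$ and
$\beta$, then $(s,t)$ occurs with probability $\alpha(s)\beta(t)f(s,t)$.

Alice's strategy may depend on a finitely supported secret $K$. The
\emph{classical capacity} $\LL(\C)$ is the supremum, over secrets and
strategies, of the mutual information in bits between $K$ and Bob's view.
Note that it measures a whole run of the system.

\subsection{Bounded entanglement and depth}

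In an entangled strategy the parties share a unit vector
$\psi\in\HH_A\otimes\HH_B$. Each message is the outcome of a projective
measurement chosen according to the party's view so far and, in Alice's case,
the secret $k$. Let $A^k_s$ and $B_t$ be the time-ordered products of the
projections along $s$ and $t$. Then $(s,t)$ occurs with
probability\footnote{The formula printed in~\cite{mestel} has
$\braket{\psi|A^k_s\otimes B_t|\psi}$ in place of the squared norm. The two
agree when each party's successive projections commute, as they do in our
examples.}
\[|(A^k_s\otimes B_t)\psi|^2f(s,t).\]

\begin{definition}
The capacity $\LL^*_d(\C)$ is the supremum of the mutual information between
$K$ and Bob's view, over secrets and over entangled strategies in which
$\psi$ has Schmidt rank at most $d$.
\end{definition}

The spaces $\HH_A$ and $\HH_B$ may have any finite dimension, so local
ancillas, and hence general measurements, are free. We will use the fact that
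on the maximally entangled state in dimension $d$, projections $\Pi$ for
Alice and $\overline{\Pi'}$ for Bob have joint probability $\tr(\Pi\Pi')/d$.
The bar denotes complex conjugation.

\begin{definition}
A channel has \emph{depth at most $r$} if there is a set of at most $r$
rounds, the \emph{read} rounds, such that no $f_i$ depends on a message sent
by Bob in any other round.
\end{definition}

Bob's unread messages are still part of his view. Thus depth does not limit
his private measurements, even when $r=0$.

\subsection{Standard inequalities}

The binary entropy $h_2$ satisfies, for $|x|\leq1$,
\begin{equation}\label{eq:entropy}
\frac{x^2}{2\ln2}\leq1-h_2\Big(\frac{1+x}2\Big)\leq x^2.
\end{equation}
This gives one way to bound $\LL$ from above and one to bound it from below.

\begin{lemma}\label{lem:onebit}
Suppose that Bob's last output is a sign $Z\in\{\pm1\}$, and that the
distribution of the rest $T'$ of his view does not depend on Alice's
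strategy. If $\E\big[\E[Z|T']^2\big]\leq\epsilon$ for all deterministic
strategies, then $\LL(\C)\leq\epsilon$.
\end{lemma}
\begin{proof}
Let $\omega$ denote the parties' coins. By (\ref{eq:entropy}),
\[I(K;T',Z)=I(K;Z|T')\leq1-H(Z|T',K,\omega)\leq\epsilon.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:two}
Let $\sP$ and $\sQ$ be the distributions of Bob's view under two classical
strategies for Alice and one for Bob. Then
\[\sum_t\frac{(\sP(t)-\sQ(t))^2}{\sP(t)+\sQ(t)}\leq3\LL(\C).\]
\end{lemma}
\begin{proof}
Let a uniform bit choose between Alice's strategies. The view $t$ has
probability $(\sP(t)+\sQ(t))/2$, and leaves the bit with bias
$(\sP(t)-\sQ(t))/(\sP(t)+\sQ(t))$. Now use (\ref{eq:entropy}) and
$4\ln2<3$.
\end{proof}

For $v\in\CC^d$, let $\NN(v)$ be the Gaussian distribution with density
$\pi^{-d}e^{-|g-v|^2}$. We need two facts about Gaussian vectors. By
hypercontractivity~\cite{janson}, a real polynomial $Y$ of degree at most $2$
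in their real coordinates has
\begin{equation}\label{eq:hyper}
\E Y^4\leq81(\E Y^2)^2.
\end{equation}
By the Maurey--Pisier inequality~\cite{pisier}, an integrable, locally
Lipschitz function $F$ of $g\sim\NN(0)$ has, for $p\geq1$,
\begin{equation}\label{eq:pisier}
\|F-\E F\|_{L^p}\leq C\sqrt p\,\big\||\nabla F|\big\|_{L^p}.
\end{equation}

\section{A perfect bit from few EPR pairs}\label{sec:pauli}

\subsection{Interrogations}

Suppose the system names a random basis of $\CC^d$ and asks a player to
measure in it. A classical player can report whichever of the $d$ outcomes
suits him best, and this freedom costs logarithmic factors. Our remedy is to
reveal the basis gradually. In the early stages the player chooses between
large subspaces, which all look much alike. By the time his choice matters,
few options remain.

To measure his progress, define for a Hermitian $D\times D$ matrix $H$
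\[N(H)^2=\tr H^2+(\tr H)^2,\qquad\Psi(H)=\frac{N(H)^2}{D(D+1)}.\]
Then $N$ is a norm, and $\Psi(H)$ is the mean of $\braket{\phi|H|\phi}^2$
over uniformly random unit vectors $\phi$.

\begin{definition}
A \emph{step} from $D$ to $m$ is a finitely supported random list of
isometries $V_1,\ldots,V_{D/m}:\CC^m\to\CC^D$ with orthogonal ranges. It has
\emph{slack} $\kappa$ if for every Hermitian $H$,
\[\E\max_b\Psi(V_b^\dag HV_b)\leq\kappa\Psi(H).\]
An \emph{interrogation} is a sequence of steps, starting from dimension $d$,
each beginning at the dimension where the last ended. At each step the system
announces the list and the player chooses one member. The \emph{result} is
the composition $V$ of the chosen isometries. The interrogation is
\emph{$\kappa$-sound} if $\E\Psi(V^\dag HV)\leq\kappa\Psi(H)$ for every
classical player and every Hermitian $H$.
\end{definition}

If the $j$th step has slack $\kappa_j$ conditional on any history, then by
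induction the interrogation is $\prod_j\kappa_j$-sound. If it ends in
dimension $1$, the result is a unit vector $\phi$ and
$\Psi(V^\dag HV)=\braket{\phi|H|\phi}^2$.

\begin{lemma}\label{lem:alice}
Suppose a classical player finishes a $\kappa$-sound interrogation with a
unit vector $\phi$, and also chooses a sign $u$. Then the traceless matrix
\begin{equation}\label{eq:H}
H=\E\big[u(\ket\phi\bra\phi-I/d)\big]
\end{equation}
satisfies $\tr H^2\leq\kappa/(d(d+1))$, and so
$\Psi(H)\leq\kappa/(d(d+1))^2$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and soundness,
\[\tr H^2=\E[u\braket{\phi|H|\phi}]\leq
\sqrt{\frac{\kappa\tr H^2}{d(d+1)}}.\qedhere\]
\end{proof}

\subsection{The Pauli interrogation}

Let $d=2^q$, and let $\PP_d$ be the set of the $d^2-1$ tensor products of $q$
Pauli matrices other than the identity. For Hermitian $X$ we have the
standard identities
\begin{equation}\label{eq:pauli}
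\sum_Q\tr(QX)Q=dX,\qquad\sum_QQXQ=d(\tr X)I,
\end{equation}
where the sums are over $\PP_d\cup\{I\}$.

A \emph{frame} is a sequence $(Q_1,\ldots,Q_q)$ of commuting elements of
$\PP_d$ which is independent, meaning that no non-empty subsequence has
product $\pm I$. Its \emph{span} consists of the $d-1$ elements of $\PP_d$
which equal such a product up to sign. The Clifford group is transitive on
$\PP_d$ up to signs, so each $P\in\PP_d$ lies in the span of a fraction
$1/(d+1)$ of all frames.

In the \emph{Pauli interrogation} the system reveals a uniformly random frame
one element at a time. The player must name an eigenvalue $\pm1$ for each
element before seeing the next. The result is the joint eigenvector $\phi$
with these eigenvalues. Note that $\braket{\phi|P|\phi}$ is $\pm1$ if $P$ is
in the span, and $0$ for all other $P\in\PP_d$.

\begin{lemma}\label{lem:paulisound}
The Pauli interrogation is $70$-sound for every $q$.
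\end{lemma}
\begin{proof}
Condition on the first $j$ questions and answers, and let $D=2^{q-j}$. After
a Clifford change of basis, the questions so far are the Pauli $Z$ operators
on the first $j$ qubits. The next question is uniform among the Pauli
operators which commute with these and are independent of them. So on the
current eigenspace it acts, up to sign, as a uniform $Q\in\PP_D$.

Let $H$ be Hermitian on this eigenspace, and put $a=\tr H^2$ and
$b=(\tr H)^2$. Its compressions $H_\pm$ by the projections $(I\pm Q)/2$
satisfy
\begin{align*}
N(H_\pm)^2={}&\tfrac14\big(a+b+\tr(QHQH)+(\tr QH)^2\big)\\
&\pm\tfrac12\tr(QX),
\end{align*}
where $X=H^2+(\tr H)H$. By (\ref{eq:pauli}),
\[\E\tr(QHQH)=\frac{Db-a}{D^2-1},\qquad\E(\tr QH)^2=\frac{Da-b}{D^2-1}.\]
Hence the first line has mean $\frac{D+2}{4(D+1)}(a+b)$. For the second,
$\E(\tr QX)^2\leq D\|X\|_2^2/(D^2-1)$, and
\[\|X\|_2\leq a+\sqrt{ab}\leq\tfrac{1+\sqrt2}2(a+b).\]
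Since $\Psi(H_\pm)=4N(H_\pm)^2/(D(D+2))$, the step has slack
\[1+(1+\sqrt2)\frac{D+1}{D+2}\sqrt{\frac D{D^2-1}}
\leq1+\frac{1+\sqrt2}{\sqrt D}.\]
Take the product of these bounds over $D=2,4,8,\ldots$. The first eight
factors give less than $47$ and the rest less than $e^{0.37}$, for a total
below $70$.
\end{proof}

\subsection{The channel}

Let $\C_q$ be the $(q+1)$-round channel which does the following:
\begin{enumerate}
\item Secretly choose a uniform $P\in\PP_d$. Then choose frames $F$ and $F'$
independently and uniformly among those whose span contains $P$.
\item Interrogate Alice with $F$ and Bob with $F'$, obtaining results $\phi$
and $\chi$. With her last answer Alice also sends a sign $u$.
\item Send Bob the sign $Z=u\braket{\phi|P|\phi}\braket{\chi|P|\chi}$.
\end{enumerate}

\begin{theorem}\label{thm:pauli}
Let $d=2^q\geq2$. Using $q$ EPR pairs, Alice can send Bob a bit through
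$\C_q$ without error, so $\LL^*_d(\C_q)\geq1$. On the other hand,
\[\LL(\C_q)\leq\Big(\frac{70}{d-1}\Big)^2.\]
\end{theorem}
\begin{proof}
Let Alice measure the operators she is sent, and Bob the complex conjugates
of his. The results $(\phi,\chi)$ occur with probability
$|\braket{\phi|\chi}|^2/d$. Both are eigenvectors of $P$, so whenever this
probability is positive they have the same eigenvalue. Hence $Z=u$.

Now fix deterministic classical strategies. Each of $F$ and $F'$ is on its
own a uniform frame, so each party undergoes the Pauli interrogation. Define
$H$ from Alice's strategy by (\ref{eq:H}). Conditioning on the value of $P$
restricts $F$ to a set of probability $1/(d+1)$, outside which
$\braket{\phi|P|\phi}$ vanishes. Therefore
\begin{equation}\label{eq:cond}
\E\big[u\braket{\phi|P|\phi}\,\big|\,P\big]=(d+1)\tr(HP).
\end{equation}

Bob's view before $Z$ is equivalent to $F'$. Given $F'$, the operator $P$ is
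uniform on its span, and given $P$ the two frames are independent. So by
(\ref{eq:cond}) and (\ref{eq:pauli}),
\begin{align*}
\E[Z|F']&=\frac{d+1}{d-1}\sum_{P\in\PP_d}\tr(HP)\braket{\chi|P|\chi}\\
&=\frac{d(d+1)}{d-1}\braket{\chi|H|\chi}.
\end{align*}
By Lemmas~\ref{lem:paulisound} and~\ref{lem:alice},
\[\E\braket{\chi|H|\chi}^2\leq70\Psi(H)\leq\frac{70^2}{(d(d+1))^2}.\]
Thus $\E\big[\E[Z|F']^2\big]\leq70^2/(d-1)^2$, and Lemma~\ref{lem:onebit}
applies.
\end{proof}

There is also a version of depth $0$, in which Bob is simply told $P$ and,
at the end, $u\braket{\phi|P|\phi}$. An entangled Bob recovers $u$ by
measuring $\overline P$. By (\ref{eq:cond}), (\ref{eq:pauli}) and
Lemmas~\ref{lem:onebit} and~\ref{lem:alice}, the classical capacity is at
most $d(d+1)^2\tr H^2/(d^2-1)\leq70/(d-1)$.

In a game, call $|2\Pr(\text{win})-1|$ the \emph{bias} of a strategy.

\begin{corollary}\label{cor:game}
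For $d=2^q\geq2$ there is a two-player game, with $q$ rounds of questions and
one-bit answers, which is won with certainty using $q$ EPR pairs, and in
which every classical strategy has bias at most $70/(d-1)$.
\end{corollary}
\begin{proof}
Run $\C_q$ with $u=1$, and let the players win if $Z=1$. We have
$(\E Z)^2\leq\E\big[\E[Z|F']^2\big]$, which was bounded above.
\end{proof}

This is optimal up to the constant, for any number of rounds. Indeed, a pure
state of Schmidt rank at most $d$ can be written as $(1+R)\rho-R\rho'$, with
$\rho,\rho'$ separable and $0\leq R\leq d-1$~\cite{vt}. Separable states
give mixtures of classical strategies. So a perfect strategy implies a
classical one with bias at least $1/(2d-1)$.

\section{The upper bound}\label{sec:upper}

In this section we show that every entangled attack can be imitated
classically, with a loss of $O(d^2/\ell_r(d))$. Bob's measurements steer
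Alice's system to a state which she does not know. A classical Alice guesses
this state at random, and a classical Bob uses his read rounds to favour
outcomes which make her guess a good one.

Fix a channel $\C$ with exactly $r$ read rounds, and write $L=\LL(\C)$. Fix
also a secret $K$ and a strategy of Schmidt rank at most $d$.

\subsection{Steered states}

Bob's unread messages do not affect the system. By the principle of deferred
measurement~\cite{nc}, he may store them coherently in ancillas and obtain
them all from one measurement at the end. This changes neither the Schmidt
rank nor the leakage. From now on $t$ denotes his view with the unread
messages deleted, and $o$ the outcome of the final measurement. Our classical
strategies for Bob will send a fixed symbol in the unread rounds.

Identify with $\CC^d$ a subspace of $\HH_A$ containing Alice's Schmidt
vectors, enlarging $\HH_A$ if necessary. For a prefix $h$ of $t$, let $B_h$
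be the product of Bob's operators so far. Define a number $w_h$ and a density
matrix $\sigma_h$ on $\CC^d$ by
\[w_h\sigma_h=\tr_B\big[(I\otimes B_h^\dag B_h)\ket\psi\bra\psi\big].\]
We discard prefixes with $w_h=0$. Appending an output of the system to $h$
changes neither $w_h$ nor $\sigma_h$. If $h$ ends just before a read round,
then the numbers $p_{b|h}=w_{hb}/w_h$ form a distribution on Bob's messages,
and
\begin{equation}\label{eq:mart}
\sum_bp_{b|h}\sigma_{hb}=\sigma_h.
\end{equation}
Likewise the final measurement gives $\sum_op_{o|t}\sigma_{to}=\sigma_t$.
The classical strategy which sends $b$ with probability $p_{b|h}$ has weight
$w_t$. We call it the \emph{honest} strategy.

Let $M_{k,t}\succeq0$ be the compression to $\CC^d$ of
$\sum_sf(s,t)(A^k_s)^\dag A^k_s$. The entangled strategy gives
\begin{equation}\label{eq:quantum}
\Pr(t,o|k)=w_t\,p_{o|t}\tr(M_{k,t}\sigma_{to}).
\end{equation}
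A classical Alice can simulate her measurements for the secret $k$ on any
density matrix $\tau$ on $\CC^d$. Against a classical Bob of weight $\beta$,
this gives
\begin{equation}\label{eq:classical}
\Pr(t)=\beta(t)\tr(M_{k,t}\tau).
\end{equation}

Put $\theta(x)=|x|\ln(1+|x|)$, a convex function, and define
\begin{gather*}
\mu_{k,t}=\tr M_{k,t}/d,\qquad H_{k,t}=M_{k,t}/\mu_{k,t}-I,\\
\Delta_{k,t}=\mu_{k,t}\,\theta(H_{k,t}).
\end{gather*}
We take $H_{k,t}=0$ if $\mu_{k,t}=0$. Note that
$-I\preceq H_{k,t}\preceq dI$ and $\Delta_{k,t}\succeq0$.

\begin{lemma}\label{lem:reduce}
The leakage of the entangled strategy is at most
\[24\,\E_k\sum_tw_t\tr(\sigma_t\Delta_{k,t})+48dL.\]
\end{lemma}
\begin{proof}
Let $\vartheta(p,\mu)=\mu\,\theta(p/\mu-1)$, with $\vartheta(0,0)=0$. We
first note that relative entropy, in nats, satisfies
\begin{equation}\label{eq:kl}
\tfrac12\sum\vartheta(\sP,\sQ)\leq D(\sP\|\sQ)\leq2\sum\vartheta(\sP,\sQ).
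\end{equation}
Indeed $D(\sP\|\sQ)=\sum\sQ\,\eta(\sP/\sQ-1)$, where
$\eta(x)=\int_0^x\ln(1+y)\,dy$. For $x\geq0$ the integrand is increasing and
concave, so $\theta/2\leq\eta\leq\theta$. For $-1\leq x\leq0$, both $\eta$
and $\theta$ lie between $x^2/2$ and $x^2$.

Next we claim that if $\mu>0$ and $0\leq p\leq d\mu'$, then
\begin{equation}\label{eq:triangle}
\vartheta(p,\mu)\leq8\vartheta(p,\mu')+12d\,\vartheta(\mu',\mu).
\end{equation}
This is trivial if $\mu'=0$. Otherwise let $x=|p-\mu'|$ and $y=|\mu'-\mu|$.
Doubling the argument of $\theta$ multiplies it by at most $4$, so
\[\vartheta(p,\mu)\leq4x\ln(1+x/\mu)+4\vartheta(\mu',\mu).\]
If $\mu'\leq2\mu$, then $\ln(1+x/\mu)\leq2\ln(1+x/\mu')$. If $\mu'>2\mu$,
then $x\leq d\mu'\leq2dy$ and
\[\ln(1+x/\mu)\leq\ln(1+x/\mu')+\ln(1+y/\mu).\]
In both cases (\ref{eq:triangle}) follows.

Let $\mu_t=\E_k\mu_{k,t}$. By (\ref{eq:classical}), $w_t\mu_{k,t}$ is the
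distribution of Bob's view when he is honest and Alice simulates $I/d$. That
classical strategy leaks at most $L$ bits, so (\ref{eq:kl}) gives
\begin{equation}\label{eq:mixed}
\E_k\sum_tw_t\,\vartheta(\mu_{k,t},\mu_t)\leq2L\ln2.
\end{equation}

Mutual information is at most the average relative entropy to any fixed
distribution. We compare (\ref{eq:quantum}) with $w_tp_{o|t}\mu_t$. Since
$\tr(M_{k,t}\sigma_{to})\leq d\mu_{k,t}$, we may use
(\ref{eq:kl})--(\ref{eq:mixed}) to bound the leakage in bits by
\[\frac{16}{\ln2}\,\E_k\sum_{t,o}w_tp_{o|t}\,\mu_{k,t}\,
\theta\big(\tr(H_{k,t}\sigma_{to})\big)+48dL.\]
Finally, $\theta(\tr H\sigma)\leq\tr(\theta(H)\sigma)$ by Jensen's
inequality, and summing over $o$ gives the result.
\end{proof}

\subsection{Classical imitation}

Alice's guess will be a Gaussian vector $g$. The next lemma says what it is
worth for Bob to shift its mean. The variable $S$ will be the normalising
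factor in his strategy.

\begin{lemma}\label{lem:gauss}
Let $-I\preceq H\preceq dI$, let $|v|^2\leq d$, and let $g\sim\NN(v)$. Put
$X=\braket{g|H|g}/|g|^2$, and let $S$ be a positive function of $g$ with
$\E S\leq2$. Then
\[\E\,\frac{X^2}{(2+X)S}\geq\frac c{d^2}\braket{v|\theta(H)|v}.\]
\end{lemma}
\begin{proof}
We may assume $Hv\neq0$. The polynomial $Y=\braket{g|H|g}$ has linear part
$2\re\langle Hv,g-v\rangle$ as a function of $g-v$. This is orthogonal to its
even part, so $\E Y^2\geq2|Hv|^2$. By (\ref{eq:hyper}) and the
Paley--Zygmund inequality, $|Y|\geq|Hv|$ with probability at least $1/324$.

By Markov's inequality, each of the events $|g|^2>2000d$ and $S>2000$ has
probability at most $1/1000$. So with probability at least $1/1000$ we have
both $S\leq2000$ and $|X|\geq|Hv|/(2000d)$. Since $X\geq-1$, we have
$X^2/(2+X)\geq\min\{X^2,|X|\}/3$. The expectation is therefore at least
\[\frac c{d^2}\min\big\{|Hv|^2,\ d|Hv|\big\}.\]
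For $|x|\leq d$ we have $\theta(x)\leq x^2$ and $\theta(x)\leq\sqrt d\,|x|$.
So $\braket{v|\theta(H)|v}$ is at most $|Hv|^2$, and also at most
$\sqrt d\,|v||Hv|\leq d|Hv|$.
\end{proof}

For a view $t$, let $\sigma_j$ denote the steered state just after the $j$th
read round. Thus $\sigma_0$ is Alice's reduced state and
$\sigma_r=\sigma_t$. We suppress the dependence of $\sigma_j$ on $t$.

\begin{lemma}\label{lem:imitate}
There is an absolute constant $C_0$ such that the following hold for every
$k$.
\begin{enumerate}[(i)]
\item For every fixed density matrix $\tau$ on $\CC^d$,
\[d\sum_tw_t\tr(\tau\Delta_{k,t})\leq C_0d^2L.\]
\item Let $1\leq j\leq r$ and $0<\lambda\leq d$. Let $\Pi$ be the spectral
projection of $\sigma_{j-1}$ for the eigenvalues at most $e^{-4\lambda}$.
Then
\[\lambda\sum_tw_t\tr(\Pi\sigma_j\Pi\,\Delta_{k,t})\leq C_0d^2L.\]
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with (ii). Let $h$ be a prefix ending just before the $j$th read
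round. It determines $\sigma_{j-1}=\sigma_h$, and hence $\Pi$. For each
message $b$, choose a vector $\xi$ from an orthonormal eigenbasis of
$\sigma_{hb}$, with probability equal to its eigenvalue. Let $\nu_{hb}$ be
the distribution of $v=\pm\sqrt\lambda\,\Pi\xi$, with an independent uniform
sign. Then
\begin{equation}\label{eq:cov}
|v|^2\leq\lambda,\qquad\E_{v\sim\nu_{hb}}\ket v\bra v=\lambda\Pi\sigma_{hb}\Pi.
\end{equation}
The density of $\NN(v)$ with respect to $\NN(0)$ is
$\Lambda_v(g)=\exp(2\re\langle v,g\rangle-|v|^2)$. Define
\[\Lambda_{hb}=\E_{v\sim\nu_{hb}}\Lambda_v,\qquad
S_h=\sum_bp_{b|h}\Lambda_{hb}.\]

We claim that for every $v$ with $|v|^2\leq\lambda$,
\begin{equation}\label{eq:norm}
\E_{g\sim\NN(v)}S_h(g)\leq2.
\end{equation}
Let $v'$ have distribution $\sum_bp_{b|h}\nu_{hb}$. This is symmetric, and by
(\ref{eq:mart}) and (\ref{eq:cov}) its covariance is
$\lambda\Pi\sigma_h\Pi\preceq\lambda e^{-4\lambda}I$. A Gaussian integral
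gives $\E_{g\sim\NN(v)}\Lambda_{v'}(g)=e^{2\re\langle v,v'\rangle}$. Using
$\cosh x\leq1+x^2e^{|x|}/2$, the left side of (\ref{eq:norm}) is therefore
\begin{align*}
\E\cosh(2\re\langle v,v'\rangle)
&\leq1+2e^{2\lambda}\,\E|\langle v,v'\rangle|^2\\
&\leq1+2\lambda^2e^{-2\lambda}\leq2.
\end{align*}

Now for each $g\neq0$ consider the following classical strategies. Bob is
honest, except that in the $j$th read round he sends $b$ with probability
$p_{b|h}\Lambda_{hb}(g)/S_h(g)$. His weight is thus
$w_t\Lambda_{hb}(g)/S_h(g)$, where $hb$ is the relevant prefix of $t$. Alice
simulates her measurements for $k$ on either $\ket g\bra g/|g|^2$ or $I/d$.
Writing $X_t=\braket{g|H_{k,t}|g}/|g|^2$, Lemma~\ref{lem:two} and
(\ref{eq:classical}) give
\[\sum_tw_t\mu_{k,t}\,\frac{\Lambda_{hb}(g)}{S_h(g)}\,
\frac{X_t^2}{2+X_t}\leq3L.\]
Averaging over $g\sim\NN(0)$, we obtain
\[\sum_tw_t\mu_{k,t}\,\E_{v\sim\nu_{hb}}\E_{g\sim\NN(v)}
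\frac{X_t^2}{(2+X_t)S_h(g)}\leq3L.\]
By (\ref{eq:norm}) we may apply Lemma~\ref{lem:gauss} to the inner
expectation, and then (\ref{eq:cov}) gives (ii).

For (i), let Bob be honest throughout. For every $g\neq0$,
Lemma~\ref{lem:two} gives $\sum_tw_t\mu_{k,t}X_t^2/(2+X_t)\leq3L$. Average
this over $g\sim\NN(\sqrt d\,\xi)$, where $\xi$ is drawn from an eigenbasis
of $\tau$ as above, and apply Lemma~\ref{lem:gauss} with $S=1$.
\end{proof}

\subsection{Combining the rounds}

Part (ii) of Lemma~\ref{lem:imitate} controls $\sigma_j$ in the directions
where $\sigma_{j-1}$ was exponentially small. In the other directions we can
bound $\sigma_j$ by an exponentially large multiple of $\sigma_{j-1}$. Each
read round thus costs one exponential, which is the source of the iterated
logarithm.

\begin{theorem}\label{thm:upper}
For every $d\geq2$ and every channel $\C$ of depth at most $r$,
\[\LL^*_d(\C)\leq C\,\frac{d^2}{\ell_r(d)}\,\LL(\C).\]
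\end{theorem}
\begin{proof}
Write $\ell_j=\ell_j(d)$. This is non-increasing in $j$, so we may assume
there are exactly $r$ read rounds. Since $d\leq d^2/\ell_r$, by
Lemma~\ref{lem:reduce} it suffices to show for each $k$ that
\begin{equation}\label{eq:goal}
\sum_tw_t\tr(\sigma_r\Delta_{k,t})\leq64C_0d^2L/\ell_r.
\end{equation}
If $\ell_r<8$, this follows from $\sigma_r\preceq I$ and
Lemma~\ref{lem:imitate}(i) with $\tau=I/d$.

Otherwise $\ell_j\geq8$ and $\ell_{j-1}=2^{\ell_j}$ for $1\leq j\leq r$. Put
\[\lambda_j=\ell_j/16,\qquad u_j=\lambda_j\sum_tw_t\tr(\sigma_j\Delta_{k,t}).\]
Lemma~\ref{lem:imitate}(i) with $\tau=\sigma_0$ gives $u_0\leq C_0d^2L$. For
$j\geq1$, let $\Pi$ be as in Lemma~\ref{lem:imitate}(ii) with
$\lambda=\lambda_j$, and let $\Pi'=I-\Pi$. Since
$(\Pi-\Pi')\sigma_j(\Pi-\Pi')\succeq0$ and
$\Pi'\sigma_j\Pi'\preceq\Pi'\preceq e^{4\lambda_j}\sigma_{j-1}$, we have
\begin{align*}
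\sigma_j&\preceq2\Pi\sigma_j\Pi+2\Pi'\sigma_j\Pi'\\
&\preceq2\Pi\sigma_j\Pi+2e^{4\lambda_j}\sigma_{j-1}.
\end{align*}
Hence
\[u_j\leq2C_0d^2L+2\ell_je^{\ell_j/4}2^{-\ell_j}\,u_{j-1}.\]
For $\ell_j\geq8$ the coefficient of $u_{j-1}$ is at most $1/2$. By induction
$u_r\leq4C_0d^2L$, which is (\ref{eq:goal}).
\end{proof}

In particular, a channel which leaks a bit using $q$ EPR pairs has classical
capacity $\Omega(4^{-q})$, and $\Omega(2^{-q})$ if its depth is $0$. So both
channels of Section~\ref{sec:pauli} are optimal up to constants.

\section{Tightness at every depth}\label{sec:lower}

The Pauli interrogation only halves the dimension at each step. We now show
that a single step can reduce the dimension to its logarithm with bounded
slack, and use this to match Theorem~\ref{thm:upper}.

\subsection{Fast interrogations}

Call a step from $D$ to $m$ a \emph{design step} if its isometries are the
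consecutive blocks of $m$ columns of a random $D\times D$ unitary, whose
moments up to degree $4$ agree with those of Haar measure. Moments are taken
in the real and imaginary parts of the entries. By Carath\'eodory's theorem,
the Haar moments up to any given degree are matched by some finitely
supported distribution.

\begin{lemma}\label{lem:haar}
Let $D>m\geq2$ be powers of two with $m\geq\log D$. There is a design step
from $D$ to $m$ with slack
\[\exp\Big(C\Big(\frac{\log D}m\Big)^{1/3}+C\,\frac mD\Big).\]
\end{lemma}
\begin{proof}
Fix a Hermitian $H$, and let $p=\lceil m^{1/3}(\log D)^{2/3}\rceil\leq m$.
Let $G$ be a $D\times m$ matrix with independent columns $g_i\sim\NN(0)$, and
put $F(G)=N(G^\dag HG)$. Then
\[F^2=\sum_{i,j}\big(|\braket{g_i|H|g_j}|^2
+\braket{g_i|H|g_i}\braket{g_j|H|g_j}\big).\]
Each term has mean $N(H)^2$ if $i\neq j$, and $2N(H)^2$ if $i=j$. So
$\E F^2=m(m+1)N(H)^2$.

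Perturbing $G$ by $\Gamma$ changes $F$, to first order, by at most
\[N(\Gamma^\dag HG+G^\dag H\Gamma)\leq2\sqrt2\,\|\Gamma\|_2\|HG\|_2.\]
Thus $|\nabla F|\leq3\|HG\|_2$. The function $\|HG\|_2$ is $N(H)$-Lipschitz
and has mean at most $\sqrt m\,N(H)$. By (\ref{eq:pisier}) and $p\leq m$, its
$L^{2p}$ norm is at most $C\sqrt m\,N(H)$. A second application of
(\ref{eq:pisier}) gives
\begin{equation}\label{eq:F}
\|F\|_{L^{2p}}\leq\sqrt{m(m+1)}\,N(H)\big(1+C\sqrt{p/m}\big).
\end{equation}

We transfer this to isometries. Write $G=VR$ with $R=(G^\dag G)^{1/2}$, so
that $V$ is a Haar isometry independent of $R$. The map $X\mapsto\E[RXR]$ on
$m\times m$ matrices commutes with unitary conjugation. It multiplies $I$ by
$D$, and by Schur's lemma it multiplies traceless matrices by some scalar
$\gamma$. Taking its trace as a linear map,
\[D+(m^2-1)\gamma=\E(\tr R)^2.\]
We have $\E\tr R^2=mD$ and $\E\tr R^4=mD(m+D)$, so by H\"older's inequality
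\[\E(\tr R)^2\geq(\E\tr R)^2\geq\frac{(\E\tr R^2)^3}{\E\tr R^4}
=\frac{m^2D^2}{m+D}.\]
Since $m\leq m^2-1$, it follows that
\[\min\{\gamma,D\}\geq\gamma_0:=\frac{D(D-1)}{D+m}.\]
Scalar and traceless matrices are orthogonal for the Euclidean norm $N$, so
$N(\E[RXR])\geq\gamma_0N(X)$ for Hermitian $X$. Taking $X=V^\dag HV$ and
using Jensen's inequality, we get $\gamma_0N(V^\dag HV)\leq\E[F|V]$. With
(\ref{eq:F}) this yields
\[\|\Psi(V^\dag HV)\|_{L^p}\leq\frac{D(D+1)}{\gamma_0^2}
\big(1+C\sqrt{p/m}\big)^2\,\Psi(H).\]
Here $D(D+1)/\gamma_0^2\leq e^{Cm/D}$.

Now $\Psi(V^\dag HV)^p$ is a polynomial of degree $4p$ in $V$. So the same
bound holds for each block $V_b$ of a finitely supported random unitary
matching the Haar moments up to degree $4p$, and this unitary does not depend
on $H$. Finally,
\[\E\max_b\Psi(V_b^\dag HV_b)\leq D^{1/p}\,\|\Psi(V^\dag HV)\|_{L^p},\]
and both $(\ln D)/p$ and $\sqrt{p/m}$ are at most $2((\log D)/m)^{1/3}$.
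\end{proof}

\begin{lemma}\label{lem:fast}
There is an absolute constant $\kappa$ such that for every power of two
$d\geq2$ and every $r\geq0$ there are $\kappa$-sound interrogations, made of
independent design steps, which
\begin{enumerate}[(i)]
\item end in dimension $1$ after at most $\log^*d$ steps;
\item end in a dimension $m$, a power of two with
$2\leq m\leq2^{20}\ell_r(d)$, after at most $\min\{r,\log^*d\}$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_0=d$. While $D_j>2^{20}$, let $D_{j+1}$ be the least power of two
which is at least $(\log D_j)^2$. Then $D_{j+1}\leq\sqrt{D_j}$, so
Lemma~\ref{lem:haar} gives a step from $D_j$ to $D_{j+1}$ with slack
$\exp(CD_{j+1}^{-1/6})$. The $D_j$ are distinct powers of two, so the product
of these slacks is bounded by an absolute constant.

By induction $\log D_j\leq16\ell_{j+1}(d)$, since
\[\log D_{j+1}\leq1+2\log(16\ell_{j+1}(d))\leq11\ell_{j+2}(d).\]
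In particular the sequence stops after at most $\log^*d-1$ steps.

For (i), follow the sequence until it stops at some $D\leq2^{20}$, and then
take any design step from $D$ to $1$. This has slack $D$, because the maximum
is at most a sum of $D$ terms of mean $\Psi(H)$.

For (ii), if $r=0$ take no steps, so that $m=d$. Otherwise follow the
sequence for $r-1$ steps or until it stops. If the dimension is now at most
$2^{20}$, we are done. If not, let $m$ be the least power of two which is at
least $\log D_{r-1}$, so that $m\leq32\ell_r(d)$. By Lemma~\ref{lem:haar},
one further step of bounded slack reaches dimension $m$.
\end{proof}

\subsection{The channel}

For a power of two $d\geq2$, let $\C_{d,r}$ be the channel which does the
following, making all its random choices independently:
\begin{enumerate}
\item Interrogate Alice as in Lemma~\ref{lem:fast}(i), obtaining a unit
vector $\phi$ together with a sign $u$ of her choice.
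\item At the same time interrogate Bob as in Lemma~\ref{lem:fast}(ii),
obtaining an isometry $V:\CC^m\to\CC^d$.
\item Once the answers are in, send Bob a uniform $Q\in\PP_m$.
\item In one further round, ignore Bob's message and send him a random sign
$Z$ with mean $u\braket{\phi|VQV^\dag|\phi}$.
\end{enumerate}
This takes at most $\log^*d+2$ rounds. The system reads only Bob's answers to
his interrogation, so the depth is at most $r$.

\begin{theorem}\label{thm:lower}
For every power of two $d\geq2$ and every $r\geq0$,
\[\LL^*_d(\C_{d,r})\geq\frac1{2(d+1)^2},\qquad
\LL(\C_{d,r})\leq\frac{C\,\ell_r(d)}{d^2(d+1)^2}.\]
\end{theorem}
\begin{proof}
Let the parties share a maximally entangled state, and let the secret be a
uniform sign $u$. At each step Alice measures which of the offered subspaces
her system lies in. Bob does the same with complex conjugates. In the last
round he measures the conjugate of $VQV^\dag$ on his final subspace,
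obtaining a sign $e$.

Fix the system's unitaries and $Q$. Alice's possible results $\phi_a$ form an
orthonormal basis, and Bob has $d/m$ possible results $V_b$. The outcomes
$(a,b,e)$ have probability
$\braket{\phi_a|V_b(I+eQ)V_b^\dag|\phi_a}/(2d)$. Hence
\[\E[ueZ]=\frac1d\sum_{a,b}\E\braket{\phi_a|V_bQV_b^\dag|\phi_a}^2.\]
Each $\phi_a$ is the image of an independent unit vector under the unitary of
Alice's first step. Since that is a design step, each summand equals
$\Psi(V_bQV_b^\dag)=m/(d(d+1))$. There are $d^2/m$ summands, so
$\E[ueZ]=1/(d+1)$. Bob can compute $eZ$, and the first bound follows from
Fano's inequality and (\ref{eq:entropy}).

Now fix deterministic classical strategies, and define $H$ by (\ref{eq:H}).
Bob's view $T'$ before $Z$ is independent of Alice's view. Since $VQV^\dag$
is traceless,
\[\E[Z|T']=\tr(QV^\dag HV).\]
The operator $Q$ is independent of $V$, and by (\ref{eq:pauli})
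\[\E_Q(\tr QX)^2\leq\frac m{m^2-1}\tr X^2\leq2m\Psi(X)\]
for every Hermitian $m\times m$ matrix $X$. The soundness of Bob's
interrogation and Lemma~\ref{lem:alice} now give
\[\E\big[\E[Z|T']^2\big]\leq2m\kappa\Psi(H)\leq\frac{2m\kappa^2}{d^2(d+1)^2}.\]
As $m\leq2^{20}\ell_r(d)$, Lemma~\ref{lem:onebit} gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $d'$ be
the largest power of two not exceeding $d$, so that $d'>d/2$ and
$\ell_r(d')\leq\ell_r(d)$. Apply Theorem~\ref{thm:lower} to $\C_{d',r}$. Its
classical capacity is positive by Theorem~\ref{thm:upper}.
\end{proof}

\begin{corollary}\label{cor:rounds}
For every $d\geq2$ there is a channel with at most $\log^*d+2$ rounds and
$\LL^*_d\geq cd^2\LL>0$. Conversely, for fixed $\epsilon>0$, a channel with
$\LL^*_d\geq\epsilon d^2\LL>0$ has at least $\log^*d-O_\epsilon(1)$ rounds.
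\end{corollary}
\begin{proof}
For the first part take $r=\log^*d$ in the previous proof. For the second, an
$n$-round channel has depth at most $n$. So Theorem~\ref{thm:upper} gives
$\ell_n(d)\leq C/\epsilon$, and hence $\log^*d\leq n+\log^*(C/\epsilon)$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

\subsection{What a classical audit is worth}

Entangled capacity cannot be computed in general~\cite{mestel}. We have seen
that it can nevertheless be bounded using only the classical capacity and the
Schmidt rank of the adversary's state, however large or long-running the
system. In the worst case each EPR pair is worth a factor of two to a passive
adversary and a factor of four to an active one. Limiting the adversary to a
few messages gives little protection, since one message of unrestricted
length already brings him within a factor $O(\log d)$ of the maximum.

\subsection{Open questions}

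Our results concern Shannon leakage only, and we have made no attempt to
optimise the constants. The alphabets in our examples grow with $d$: the
questions of $\C_q$ have $2q$ bits, but those of $\C_{d,r}$ describe whole
unitaries. It would be useful to know the trade-off at fixed depth when
messages are short.

The channels $\C_{d,r}$ attain the optimal ratio, but the attack we give on
them leaks only about $d^{-2}$ bits. We obtained a perfect bit together with
the optimal ratio at depths $0$ and $\log d$. Is this possible at every
depth? In particular, is there a channel of depth $1$ and classical capacity
$O(q4^{-q})$ through which $q$ EPR pairs send a bit without error?

\end{document}
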